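\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\db}{\mathbf{db}}
\newcommand{\lin}{\mathsf{in}}
\newcommand{\lout}{\mathsf{out}}
\newcommand{\ladd}{\mathsf{add}}
\DeclareMathOperator{\sgn}{sgn}

\title{Counting Repairs on Solution-Conflict Hypergraphs\\
via Inclusion--Exclusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Hankala, Hannula, Mahmood, and Meier on
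counting the repairs that satisfy a monotonic query under anti-monotonic
constraints, given a tree decomposition of the solution-conflict hypergraph.
First, inclusion--exclusion removes the requirement that a repair be maximal.
Second, the remaining conditions can be checked bag by bag, so the distributive
law evaluates the resulting sum. Assuming unit-cost arithmetic and
polynomial-time evaluation of the query and the constraints, as the original
analysis does, we spend time $O(k3^k)$ per bag when bags have at most $k$ facts.
The original bound is $O(9^k)$. The base $3$ is optimal unless the Counting
Strong Exponential Time Hypothesis fails.
\end{abstract}

\section{Introduction}

A database that violates its integrity constraints can usually be made
consistent in many ways. Arenas et al.~\cite{ABC99} proposed to consider all
minimal corrections, called \emph{repairs}, and to accept a query answer if every
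repair supports it. This is known as \emph{consistent query answering} (CQA).
Its counting version asks how many repairs satisfy a Boolean query. For
self-join-free conjunctive queries, the tractable cases were separated from the
$\#\mathrm{P}$-complete ones by Maslowski and Wijsen~\cite{MW13} under primary
keys, and by Calautti et al.~\cite{CLPS22} under functional dependencies.

The hard cases can be approached through the structure of the data. Under denial
constraints, the repairs are the maximal independent sets of the \emph{conflict
hypergraph}~\cite{CM05}. Hankala et al.~\cite{HHMM24} added the minimal solutions
of the query as further hyperedges and called the result the
\emph{solution-conflict hypergraph}. Their main counting
theorem~\cite[Theorem~4.10]{HHMM24} concerns a fixed monotonic query and a fixed
set of anti-monotonic constraints. It says that, from a tree decomposition $(B,E)$
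of this hypergraph with bags of size at most $k$, one can count the repairs
satisfying the query in time $|E|\cdot O(3^{2k})$.

The difficulty in that theorem is maximality. Each fact omitted from a repair
must be blocked by a conflict in \emph{some} bag. The proof in~\cite{HHMM24},
which is the only earlier one we know of, records exactly which facts are blocked
within each subtree. It describes these records by so-called max-repairs and
their extension sets, and combines them by two mutually recursive functions.
Correctness is shown by a nested induction and a bijection between extension
sets~\cite[Lemma~4.6 and Appendix~A]{HHMM24}.

Requirements of this kind are familiar from graph domination. Nederlof et
al.~\cite{NRD14} treat them by inclusion--exclusion, writing ``dominated'' as
``unrestricted'' minus ``undominated''. Van Rooij et al.~\cite{RBR09} use such
changes of state at the join nodes of a nice tree decomposition. This counts the
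dominating sets, and also the maximal independent sets, of a graph with base $3$
in the width~\cite[Corollary~3]{Rooij20}. Related transforms underlie
space-efficient algorithms for domination~\cite{PW18,BF17}, and Van den Broeck et
al.~\cite{BMD14} remove existential quantifiers in model counting with a weight
of $-1$.

\paragraph{Our Contributions.}
We prove the counting theorem of~\cite{HHMM24} for the same queries and
constraints, in the same cost model, and with a smaller time bound
(Theorem~\ref{thm:main}). The proof applies inclusion--exclusion once, to the
whole database, before looking at the decomposition. A fact is blocked if it is
blocked in some bag, so it is \emph{unblocked} if it is unblocked in \emph{every}
bag. Consistency and falsity of the query are also conditions on every bag.
The number of repairs falsifying the query is therefore a signed sum of products
with one factor per bag, and no notion of a partial repair is needed.
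Table~\ref{tab:comparison} compares the two proofs.

The techniques are not new. The signs come from the work on domination cited
above, and we evaluate the sum by ordinary variable
elimination~\cite{Dechter99}. From~\cite{HHMM24} we keep the bagwise test of the
query and the idea of subtracting the falsifying repairs from all repairs. Our
contribution is to show that these ingredients suffice for conflicts and
solutions of any size. The proof of Theorem~\ref{thm:main} uses no external
result. We also rederive the fixed-parameter tractability that follows from it,
and transfer a known conditional lower bound to show that the base $3$ is best
possible. The separate results of~\cite{HHMM24} on Gaifman graphs are not
considered here.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & Hankala et al.~\cite{HHMM24} & This paper\\
\midrule
Maximality & max-repairs and extension sets & one alternating sum\\
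Combining tables & sum over covers $s'\cup s''$ of a set & entrywise product\\
Correctness & nested induction with a bijection & distributive law\\
Stated time per bag & $O(9^k)$ & $O(k3^k)$\\
\bottomrule
\end{tabular}
\caption{The two proofs of the counting theorem. Both time bounds refer to the
cost model of Section~\ref{sec:cost}, and $k$ is the maximum bag size.}
\label{tab:comparison}
\end{table}

\section{Preliminaries}

\subsection{Databases and queries}

A \emph{database} is a finite set of facts $R(a_1,\dots,a_n)$ over a relational
schema. A \emph{Boolean query} or \emph{constraint} is a property of databases,
and $\models$ denotes satisfaction. Such a property is \emph{monotonic} if it
passes to supersets and \emph{anti-monotonic} if it passes to subsets. The query
that is always false is monotonic and is denoted by $\bot$.

Let $\Sigma$ be a set of anti-monotonic constraints. A database is
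\emph{consistent} if it satisfies all of them. A \emph{repair} of $\db$ is an
inclusion-maximal consistent subset of $\db$. This agrees with the definition by
minimal symmetric difference, since intersecting a consistent database with $\db$
keeps it consistent and can only shrink that difference.

A \emph{denial constraint} (DC) is a sentence
$\forall\vec x\,\neg(\theta_1\land\dots\land\theta_n)$ in which each $\theta_i$
is a relational atom, an equality, or an inequality. A \emph{functional
dependency} (FD) requires any two facts of a relation that agree on certain
positions to agree on certain others. Both are anti-monotonic. A \emph{Boolean
union of conjunctive queries with inequality} ($\mathrm{BUCQ}^{\neq}$) is a
disjunction of existentially closed conjunctions of relational atoms and
inequalities. It is monotonic.

\subsection{Parameterised complexity}\label{sec:cost}

A counting problem is \emph{fixed-parameter tractable} in a parameter $t$ if
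inputs of size $N$ can be handled in time $f(t)\cdot N^{O(1)}$ for a computable
function $f$.

An arithmetic operation, an array access, or a comparison of two facts counts as
one \emph{step}. A \emph{test} decides whether a given set of facts satisfies
$\Sigma$, or whether it satisfies the query. The analysis in~\cite{HHMM24}
likewise charges unit cost for arithmetic, and it charges $k^{O(1)}$ for a test
on at most $k$ facts. Some convention on tests is necessary, because an arbitrary
monotonic query may be undecidable. We count tests separately, and we also bound
the size of the integers.

\subsection{Hypergraphs and treewidth}

\begin{definition}[Treewidth]\label{def:tw}
A \emph{tree decomposition} of a hypergraph with node set $V$ is a tree $T=(B,E)$
whose vertices, called \emph{bags}, are subsets of $V$ (repetitions are allowed),
such that
\begin{enumerate}
\item[(T1)] every node and every hyperedge lies within some bag, and
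\item[(T2)] a node that lies in two bags lies in all bags on the path between them.
\end{enumerate}
Its \emph{width} is $\max_{b\in B}|b|-1$, and the least possible width is the
\emph{treewidth}. If $T$ is a path, it is a \emph{path decomposition}.
\end{definition}

\begin{definition}[Solution-conflict hypergraph~\cite{HHMM24}]
Let $\Sigma$ be a set of anti-monotonic constraints and $q$ a monotonic Boolean
query. The \emph{solution-conflict hypergraph} of $(\db,\Sigma,q)$ has node set
$\db$ and two kinds of hyperedges. The \emph{conflict-edges} are the minimal
inconsistent subsets of $\db$, and the \emph{solution-edges} are the minimal
subsets of $\db$ that satisfy $q$.
\end{definition}

Thus a subset of $\db$ is inconsistent exactly when it contains a conflict-edge,
and it satisfies $q$ exactly when it contains a solution-edge.

\section{Warm-up: Dominating Sets}

We begin by showing that counting repairs includes counting dominating sets. This
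suggests the method and limits the running time one can hope for.
Section~\ref{sec:main} does not depend on it.

A set $D$ of vertices of a graph is \emph{dominating} if every vertex outside $D$
has a neighbour in $D$. The following is the case $\sigma=\{0,1,\dots\}$,
$\rho=\{1,2,\dots\}$ of a theorem of Focke et al.\ on $(\sigma,\rho)$-sets. It
assumes the Counting Strong Exponential Time Hypothesis (\#SETH).

\begin{proposition}[{\cite[Theorem~1.4]{Focke23}}]\label{prop:ds}
Assume \#SETH and let $0<\varepsilon<2$. No algorithm counts the dominating sets
of an $n$-vertex graph, given with a path decomposition of width $p$, in time
$(3-\varepsilon)^p\cdot n^{O(1)}$.
\end{proposition}

\begin{corollary}\label{cor:lower}
Assume \#SETH and let $0<\varepsilon<2$. Put
\[
\Sigma=\{\forall x\forall y\,\neg(P(x)\land P(y)\land S(x,y))\}
\qquad\text{and}\qquad q=\exists x\,P(x).
\]
No algorithm, given $\db$ and a tree decomposition of its solution-conflict
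hypergraph with maximum bag size $k$, counts the repairs satisfying $q$ in time
$(3-\varepsilon)^k\cdot N^{O(1)}$, where $N$ is the input size.
\end{corollary}

\begin{proof}
Given a non-empty graph, let $\db$ contain $P(v)$ for each vertex $v$ and one fact
$S(u,v)$ for each edge $uv$. The conflict-edges are the triples
$\{P(u),P(v),S(u,v)\}$, and the solution-edges are singletons. A repair contains
$S(u,v)$ exactly when it omits $P(u)$ or $P(v)$. Hence every repair has the form
\[
r_D=\{P(v)\mid v\in D\}\cup\{S(u,v)\in\db\mid \{u,v\}\not\subseteq D\}
\]
for a vertex set $D$. Each $r_D$ is consistent and admits no further $S$-fact. For
$v\notin D$, adding $P(v)$ creates a conflict exactly when $v$ has a neighbour in
$D$. So $r_D$ is a repair if and only if $D$ is dominating. In that case
$D\neq\emptyset$, and so $r_D\models q$.

Now take a path decomposition of width $p$ and rename each $v$ to $P(v)$. Attach
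each triple $\{P(u),P(v),S(u,v)\}$ as a leaf to a bag containing $P(u)$ and
$P(v)$. This gives a tree decomposition with $k\le p+3$, and
Proposition~\ref{prop:ds} applies.
\end{proof}

\section{Solution-Conflict Hypergraphs}\label{sec:main}

Throughout this section, $\Sigma$ is a set of anti-monotonic constraints, $q$ is a
monotonic Boolean query, and $T=(B,E)$ is a tree decomposition of the
solution-conflict hypergraph of $(\db,\Sigma,q)$. We first count the repairs that
falsify $q$. Instead of requiring that no fact can be added to a consistent set,
we mark some of the facts that can be added, and charge a factor of $-1$ for each
mark.

\begin{definition}[Admissible labelling]
A \emph{labelling} of $U\subseteq\db$ is a map
$\sigma\colon U\to\{\lin,\lout,\ladd\}$, and $L(U)$ is the set of these maps.
Write $r=\sigma^{-1}(\lin)$ and $x=\sigma^{-1}(\ladd)$. The \emph{sign} of
$\sigma$ is $\sgn(\sigma)=(-1)^{|x|}$. We call $\sigma$ \emph{admissible} if
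\begin{enumerate}
\item[(A1)] $r$ is consistent and $r\not\models q$, and
\item[(A2)] $r\cup\{A\}$ is consistent for each $A\in x$.
\end{enumerate}
\end{definition}

In (A2) the facts of $x$ are added one at a time, and the query plays no role.

\begin{lemma}\label{lem:sign}
The number of repairs of $\db$ that falsify $q$ is the sum of the signs of the
admissible labellings of $\db$.
\end{lemma}

\begin{proof}
Fix $r\subseteq\db$ satisfying (A1), and let $X$ be the set of facts
$A\in\db\setminus r$ for which $r\cup\{A\}$ is consistent. By anti-monotonicity,
$r$ is a repair if and only if $X=\emptyset$. The admissible labellings with
$\sigma^{-1}(\lin)=r$ correspond to the subsets $x\subseteq X$. Their signs add up
to $\sum_{x\subseteq X}(-1)^{|x|}$, which is $1$ if $X=\emptyset$ and $0$
otherwise.
\end{proof}

Unlike maximality, admissibility can be checked in each bag separately.

\begin{lemma}\label{lem:local}
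A labelling $\sigma$ of $\db$ is admissible if and only if its restriction
$\sigma|_b$ is admissible for every bag $b\in B$.
\end{lemma}

\begin{proof}
``$\Rightarrow$'': Being consistent and falsifying $q$ both pass to subsets.

``$\Leftarrow$'': Suppose that $\sigma$ violates (A1). Then $r$ contains a
conflict-edge or a solution-edge $e$. For a bag $b\supseteq e$ we have
$e\subseteq r\cap b$, so $\sigma|_b$ violates (A1). Suppose instead that $\sigma$
satisfies (A1) but violates (A2). Then $r\cup\{A\}$ contains a conflict-edge $e$
for some $A\in x$, and $A\in e$ because $r$ is consistent. For a bag
$b\supseteq e$ we have $A\in x\cap b$ and $e\subseteq(r\cap b)\cup\{A\}$, so
$\sigma|_b$ violates (A2).
\end{proof}

Give each bag $b$ the table $w_b\colon L(b)\to\mathbb{Z}$ that is $1$ on
admissible labellings and $0$ elsewhere. By the two lemmas, the number of repairs
falsifying $q$ equals
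\begin{equation}\label{eq:Z}
Z(T,w)=\sum_{\sigma\in L(\bigcup B)}\sgn(\sigma)\prod_{b\in B}w_b(\sigma|_b).
\end{equation}
We evaluate this sum by removing one leaf at a time.

\begin{lemma}\label{lem:leaf}
Consider any tree of bags satisfying \textup{(T2)}, with arbitrary integer
tables. Let $c$ be a leaf with neighbour $b$, and put
\begin{equation}\label{eq:m}
m(\alpha)=\sum_{\delta\in L(c\setminus b)}\sgn(\delta)\,w_c(\alpha\cup\delta)
\qquad\text{for }\alpha\in L(b\cap c).
\end{equation}
Deleting $c$ and multiplying each entry $w_b(\beta)$ by $m(\beta|_{b\cap c})$
preserves \textup{(T2)} and the value of~\eqref{eq:Z}.
\end{lemma}

\begin{proof}
Paths between the remaining bags do not change, so (T2) is preserved. Let $U$ be
the union of these bags. Every path from $c$ to another bag passes through $b$, so
$c\cap U=b\cap c$ by (T2). Each $\sigma$ in~\eqref{eq:Z} therefore splits uniquely
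into $\tau\in L(U)$ and $\delta\in L(c\setminus b)$, and~\eqref{eq:Z} becomes
\[
\sum_{\tau\in L(U)}\sgn(\tau)\Bigl(\prod_{d\in B\setminus\{c\}}w_d(\tau|_d)\Bigr)
\sum_{\delta\in L(c\setminus b)}\sgn(\delta)\,w_c(\tau|_{b\cap c}\cup\delta).
\]
The inner sum is $m(\tau|_{b\cap c})$, the factor that we put into $w_b$.
\end{proof}

When a single bag is left, \eqref{eq:Z} is the signed sum of its table. Hence
Algorithm~\ref{alg:count} returns the number of repairs that falsify $q$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{$\textsc{SignedCount}(T,\Sigma,q)$}\label{alg:count}
\ForEach{bag $b$ and labelling $\beta\in L(b)$}{
  $w_b(\beta)\gets 1$ if $\beta$ is admissible, and $w_b(\beta)\gets 0$ otherwise\;
}
\While{$T$ has more than one bag}{
  choose a leaf $c$ with neighbour $b$, and tabulate $m$ by~\eqref{eq:m}\;
  $w_b(\beta)\gets w_b(\beta)\cdot m(\beta|_{b\cap c})$ for all $\beta\in L(b)$\;
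  delete $c$ from $T$\;
}
\Return $\sum_{\beta\in L(b)}\sgn(\beta)\,w_b(\beta)$ for the remaining bag $b$\;
\end{algorithm}

\begin{example}
In the running example of~\cite[Example~4.3]{HHMM24}, there are five facts
$A_1,\dots,A_5$ and the conflict-edges are the pairs $\{A_i,A_{i+1}\}$. Use these
pairs as bags. For the query $\bot$, a labelling of a bag is admissible unless one
fact is labelled $\lin$ and the other is labelled $\lin$ or $\ladd$. Remove the
bags from the right, and list the values of $m$ in the order $(\lin,\lout,\ladd)$.
Starting from $(1,1,1)$, each removal applies the map
$(u,v,z)\mapsto(v,\,u+v-z,\,v-z)$. This gives $(1,1,0)$ at $A_4$, then $(1,2,1)$
at $A_3$, and then $(2,2,1)$ at $A_2$. Grouping the final sum by the label of
$A_1$ gives $2+3-1=4$ repairs.

For the ground query $q=A_1$, the label $\lin$ is no longer available for $A_1$,
and the result is $3-1=2$. So $4-2=2$ repairs satisfy $q$. They are
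$\{A_1,A_3,A_5\}$ and $\{A_1,A_4\}$.
\end{example}

It remains to subtract and to count the steps.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be a set of anti-monotonic constraints and $q$ a monotonic Boolean
query. Suppose we are given a database $\db$ and a tree decomposition $T=(B,E)$ of
the solution-conflict hypergraph of $(\db,\Sigma,q)$ whose bags have size at most
$k$, where $k\ge1$. Then the repairs of $\db$ satisfying $q$ can be counted with
$O(2^k|B|)$ tests on sets of at most $k$ facts and $O(k3^k|B|)$ further steps. All
table entries and partial sums have absolute value at most $3^{|\db|}$.

In particular, if each test takes $k^{O(1)}$ steps, the total is $O(k3^k|B|)$
steps.
\end{theorem}

\begin{proof}
The query $\bot$ has no solution-edges, so $T$ is also a tree decomposition for
$(\db,\Sigma,\bot)$. Every repair falsifies $\bot$, so the required number is
\[
\textsc{SignedCount}(T,\Sigma,\bot)-\textsc{SignedCount}(T,\Sigma,q).
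\]

For each bag, test $\Sigma$ and $q$ on its at most $2^k$ subsets, and store the
answers in an array indexed by bit vectors. Each of the at most $3^k$ initial
entries of its table then takes $O(k)$ steps. Root the tree and remove the bags in
post-order. Removing $c$ involves $3^{|b\cap c|}\cdot3^{|c\setminus b|}\le3^k$
summands in~\eqref{eq:m} and $3^{|b|}\le3^k$ multiplications, and the final sum
has at most $3^k$ terms. We index the tables by ternary strings. Once the common
facts of $b$ and $c$ have been matched, in $O(k^2)$ steps, each index and each
sign takes $O(k)$ steps. This gives $O(k3^k)$ steps per bag. The last assertion
follows because $2^kk^{O(1)}=O(3^k)$.

For the size of the integers, consider the product of
$\max(1,\max_\beta|w_b(\beta)|)$ over the current bags $b$. It is initially $1$,
and removing $c$ multiplies it by at most $3^{|c\setminus b|}$. The removed sets
$c\setminus b$ and the last bag partition $\db$. So no entry or partial sum
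exceeds $3^{|\db|}$ in absolute value.
\end{proof}

Since $k3^k\le3^{2k}$ and $|B|=|E|+1$, this gives the bound $|E|\cdot O(3^{2k})$
of~\cite[Theorem~4.10]{HHMM24}, in which $|E|$ must be read as $1$ when there is
only one bag. The consequence drawn in~\cite[Corollary~4.11]{HHMM24} now follows
as it does there.

\begin{corollary}
Let $q$ be a fixed $\mathrm{BUCQ}^{\neq}$, and let $\Sigma$ be either a fixed
finite set of DCs or a set of FDs given in the input. The repairs satisfying $q$
can be counted with $2^{O(t)}\cdot N^{O(1)}$ bit operations, where $N$ is the
input size and $t$ is the treewidth of the solution-conflict hypergraph. The
problem is thus fixed-parameter tractable in $t$.
\end{corollary}

\begin{proof}
A violation of an FD is witnessed by two facts. A violation of a DC, or a solution
of $q$, is witnessed by at most one fact for each atom and each variable of the
sentence. So the hyperedges have bounded size. Tests take polynomial time, and
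hence so does listing the hyperedges.

Form the graph in which two facts are adjacent if they share a hyperedge. It has
the same tree decompositions as the hypergraph, because in a tree decomposition of
a graph every clique lies in a bag. For an $n$-vertex graph of treewidth $t$, a
decomposition of width at most $4t+4$ can be found in time
$2^{O(t)}\cdot n^{O(1)}$~\cite[Theorem~7.18]{Cygan15}. Apply
Theorem~\ref{thm:main} with $k=4t+5$. Its table entries have $O(N)$ bits, so each
step costs polynomially many bit operations.
\end{proof}

\section{Conclusion}

For anti-monotonic constraints and a monotonic query, maximality is the only
property of a falsifying repair that cannot be checked in each bag separately. One
alternating sum removes it and leaves identity~\eqref{eq:Z}, which the
distributive law evaluates. By Corollary~\ref{cor:lower}, the resulting base $3$
is optimal under \#SETH, even for one fixed denial constraint and a query with one
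atom. That lower bound concerns counting. We leave open whether a smaller base is
possible for deciding if all repairs satisfy the query.

\end{document}
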